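# A Portfolio Can Beat All of Its Acquisition Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** GP-Hedge runs Bayesian optimization with a portfolio of acquisition functions and uses the Hedge algorithm to choose among them. Experiments suggest that it outperforms its best member, which the theory of Hedge does not explain. We prove that it can do so in the rate of regret. The objective is drawn from a squared exponential Gaussian process, in any dimension, and the algorithm is unmodified. For a portfolio of four classical acquisition functions, three have linear expected regret and the fourth, GP-UCB, has regret $\Omega(\sqrt{T\log T})$. GP-Hedge has regret $O(\sqrt T)$, which is optimal and improves on the best published bound for any algorithm in this model. If GP-UCB is removed, every remaining member has linear regret, yet GP-Hedge is still optimal up to logarithmic factors.

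## 1 Introduction

Bayesian optimization chooses each evaluation of an unknown function by maximizing an *acquisition function* computed from the posterior. Brochu, Hoffman and de Freitas [3] proposed keeping several acquisition functions, letting each nominate a point, and selecting a nominee with Hedge. They reported that the resulting method, *GP-Hedge*, usually did better than its best member. It improved further when they added members that were individually worse.

Their regret bound contains an uncontrolled term and, as they note, does not imply convergence. Later portfolio methods [13, 17] are supported mainly by experiments. Theory for combining bandit algorithms [1] aims to limit the loss relative to the best member. No guarantee of that form can show that a portfolio is better than its members.

We therefore ask: **can GP-Hedge have a strictly smaller order of regret than every acquisition function it contains?** We show that it can, with the kernel, the acquisition functions and the theoretical learning rate of [3]. The improvement can be from $T$ to nearly $\sqrt T$. Moreover, adding a member with linear regret to GP-UCB turns a suboptimal algorithm into one of exactly optimal order.

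Section 2 describes the model and the known bounds. Section 3 describes GP-Hedge and the mechanism behind the improvement. Section 4 states the results, which are proved in the appendices.

## 2 Bayesian optimization

We maximize $f$ over a box $A=\prod_{j=1}^d[0,\ell_j]$. In round $t$ we query $x_t$ and observe $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\lambda)$ and $\lambda>0$. Writing $x^\star$ for the maximizer, set
$$\Delta(x)=f(x^\star)-f(x),\qquad R_T=\sum_{t=1}^T\Delta(x_t).$$
Expectations are over the objective, the noise and the algorithm's randomness.

### 2.1 Gaussian processes

The objective is drawn from a zero-mean Gaussian process with kernel $k(x,x')=e^{-|x-x'|^2/2}$. Length scales are absorbed into the sides of the box. Almost surely $f$ is smooth and $x^\star$ is unique. We write $\mathcal F_t$ for the history after $t$ rounds, and $\mu_t$, $k_t$, $\sigma_t$ for the posterior mean, covariance and standard deviation.

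For this model, Srinivas et al. [14] proved a high-probability regret bound of $O(\sqrt{T\log^{d+2}T})$ for GP-UCB, which Iwazaki [7] improved to $O(\sqrt T\log T)$. For $d=1$, Scarlett [12] gave an elimination method with regret $O(\sqrt{T\log T})$ and a lower bound of $\Omega(\sqrt T)$. The best published bounds on $\mathbb ER_T$ that we know are due to Zheng [18]: $O(\sqrt T\log\log T)$ for a randomized confidence bound method, and $\Omega(\sqrt T)$ for all algorithms.

### 2.2 Acquisition functions

In round $t$ each acquisition function nominates one of its maximizers, with ties broken measurably. In round 1 all nominate the same fixed point $x_1$.

**Probability of improvement and expected improvement (PI & EI):** As in [3], let $\mu^+=\max_{s<t}\mu_{t-1}(x_s)$ and $\zeta(x)=(\mu_{t-1}(x)-\mu^+-\xi)/\sigma_{t-1}(x)$. Then
$$\mathrm{PI}=\Phi(\zeta),\qquad \mathrm{EI}=\sigma_{t-1}\,\big(\zeta\Phi(\zeta)+\phi(\zeta)\big).$$
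We call PI or EI with a fixed $\xi>0$ a *margin member*. The experiments of [3] use $\xi\in\{0.01,0.1,1\}$.

**Upper confidence bounds (SDO & GP-UCB):** A *UCB member* maximizes $\mu_{t-1}+\kappa_t\sigma_{t-1}$ for deterministic weights $\kappa_t\ge0$. We call it *SDO*, after Cox and John [6], when $\kappa_t$ is a constant $\kappa_0\geq 0$. This includes the greedy rule $\kappa_0=0$. We call it *GP-UCB* when $\kappa_t=\sqrt{\beta_t}$ is nondecreasing and
$$d+6<\liminf_t \beta_t/\log t\le\limsup_t \beta_t/\log t<\infty .$$
The schedule of [14, Theorem 2] has $\beta_t\sim4(d+1)\log t$, so it qualifies.

## 3 Portfolio strategies

A portfolio has a fixed number $N$ of members. A general member is any rule whose nominee $x_t^i$ is $\mathcal F_{t-1}$-measurable. Its random seeds, if any, are counted as part of the history.

> **GP-Hedge [3].** Set $g_0^i=0$ for all $i$. For $t=1,\dots,T$:
> 1. Collect the nominees $x_t^1,\dots,x_t^N$.
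> 2. Draw $j_t=i$ with probability $p_t(i)\propto\exp(\eta g^i_{t-1})$.
> 3. Query $x_t=x_t^{j_t}$ and update the posterior.
> 4. Set $r_t^i=\mu_t(x_t^i)$ and $g_t^i=g_{t-1}^i+r_t^i$ for all $i$.

Throughout, $\eta=\eta_0/\sqrt T$ for a fixed $\eta_0>0$. The choice $\eta_0=\sqrt{8\log N}$ is that of [3, Lemma 1]. The analysis in [3] uses the simpler reward $\mu_{t-1}(x_t^i)$, and our proofs apply to either reward. The *uniform strategy* takes $p_t(i)=1/N$.

The learning rate acts as an exploration budget. A member keeps a constant selection probability until it has given up about $1/\eta\asymp\sqrt T$ in posterior mean. Near a smooth maximum, spending that much on exploration locates $x^\star$ to within about $T^{-1/4}$. An exploiting member then loses about $T^{-1/2}$ per round, or $\sqrt T$ in total. Run alone, the explorer would overspend and the exploiter could get stuck.

Parts of this picture are familiar. The balance is that of explore-then-commit methods under quadratic growth [11]. Greedy bandit algorithms are known to benefit from data collected by others [8, 10], and forced exploration has been combined with acquisition functions in [4, 9]. Here there is no prescribed exploration phase, so we must show that Hedge's own weights buy enough information.

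## 4 Convergence behaviour

Constants $c,C>0$ may depend on $A$, $\lambda$, $x_1$, $\eta_0$, $N$ and the parameters of the members named in a statement. They do not depend on $T$, which is taken sufficiently large.

**Theorem 1.** *If the portfolio contains GP-UCB and an SDO member, then GP-Hedge satisfies*
$$\mathbb ER_T\le C\sqrt T,$$
*whatever the other members are.*

Up to logarithmic factors, no member needs to have sublinear regret.

**Theorem 2.** *If the portfolio contains a margin member and a UCB member with $\kappa_t=O(\sqrt{\log t})$, for example SDO, then GP-Hedge satisfies*
$$\mathbb ER_T\le C\sqrt T\,(\log T)^{d+10},$$
*whatever the other members are.*

Theorem 2 covers the three-member and nine-member portfolios tested in [3], and shows that they are no-regret at this learning rate. Restarting at powers of two gives both bounds without knowledge of $T$.

The comparison with individual members requires lower bounds under the same prior.

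**Theorem 3.**

*(a) Every algorithm has $\mathbb ER_T\ge c\sqrt T$.*

*(b) A UCB member with $\kappa_t\to\infty$, run alone, has*
$$\mathbb ER_T\ge c\sqrt T\,\min\Big\{\log T,\ \min_{T/2<t\le T}\kappa_t\Big\}.$$

*(c) If all members are UCB members with bounded weights, every selection rule has $\mathbb ER_T\ge cT$.*

*(d) If all members are margin members, every selection rule has $\mathbb ER_T\ge cT$. The same holds for the uniform strategy on any portfolio containing a margin member.*

Part (a) is known [12, 18], and we include a short proof. Takeno et al. [16] gave an example in which a constant weight causes linear regret; part (c) shows this for the squared exponential prior on every box.

Together the theorems answer our question.

| Method | Expected regret |
|---|---|
| PI, EI or SDO alone | $\Theta(T)$ |
| GP-UCB alone | $\Omega(\sqrt{T\log T})$ |
| Uniform strategy on PI, EI, SDO, GP-UCB | $\Theta(T)$ |
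| GP-Hedge on PI, EI, SDO | $\sqrt T$ up to logarithms |
| GP-Hedge on PI, EI, SDO, GP-UCB | $\Theta(\sqrt T)$ |

The advantage over GP-UCB cannot be removed by choosing another nondecreasing sequence $\kappa_t$. By (b) and (c), every such sequence has $\mathbb ER_T/\sqrt T\to\infty$.

We also obtain a classification of all portfolios made of margin and SDO members. GP-Hedge is optimal up to logarithms if both kinds are present, and has linear regret otherwise.

## 5 Conclusions and future work

Sharing a posterior allows GP-Hedge to achieve a rate that none of its members achieves, and a poor member can be what makes the portfolio optimal. The adaptive weights matter too, since uniform selection from the four classical members has linear regret.

These results are asymptotic, and we have not estimated the constants. In particular, Theorem 3(c) is proved through an event of small constant probability. We have treated cumulative regret, the criterion analysed in [3], whereas its experiments mainly use the gap metric. We do not address that metric, learning rates of other orders, or the standalone behaviour of PI and EI with $\xi=0$.

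## Appendix A. Proof of Theorem 1

Write $L=\log T$, $\bar\sigma_t=\max_A\sigma_t$ and $\tilde f_t=f-\mu_{t-1}$. Let $x^{(j)}$ be the $j$th coordinate of $x$. We use five standard facts, which hold for any portfolio and selection rule.

**(F1) Variance sum.** $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le CL^{d+1}$ [14, Lemma 5.4 and Theorem 5].

**(F2) Variational formula.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. For each $z$, the functions $e^{-|x-z|^2/2}(x-z)^\alpha/\sqrt{\alpha!}$ form an orthonormal basis [15]. The covariance $k_t$ is the reproducing kernel for the norm
$$\|h\|_t^2=\|h\|_{\mathcal H}^2+\lambda^{-1}\sum_{s\le t}h(x_s)^2 .$$
Thus $\sigma_t(x)=\sup_{\|h\|_t\le1}h(x)$, and the same formula gives the posterior standard deviations of differences and derivatives. Testing with $k(\cdot,x)$ gives $\sigma_{t-1}(x)\ge c/\sqrt t$.

**(F3) Taylor approximation.** If $\|h\|_{\mathcal H}\le1$, its $n$th directional derivatives are at most $\sqrt{2^nn!}$ in absolute value. Hence $\sigma_t$ is 1-Lipschitz, and the quadratic Taylor polynomial of $h$ has error at most $Cr^3$ at distance $r$. The Taylor polynomial of degree $\lceil2L/\log L\rceil$ approximates $h$ and $\nabla h$ within $T^{-1/2}$ on all of $A$.

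**(F4) Smoothness.** Let $\|\cdot\|_{C^m}$ be the supremum on $A$ of the absolute directional derivatives of orders $0$ to $m$. Put $B=\|f\|_{C^3}+\sup_t\|\mu_t\|_{C^3}$. Since $\|\mu_t\|_{C^3}\le\mathbb E[\|f\|_{C^3}\mid\mathcal F_t]$, Fernique's theorem [2] and Doob's inequality give $P(B>b)\le Ce^{-cb^2}$.

**(F5) Selection counts.** For $\mathcal F_{t-1}$-measurable $\omega_t\in[0,1]$, with probability at least $1-1/T$,
$$\sum_{t\le T}\omega_t\mathbf 1\{j_t=i\}\ge\tfrac12\sum_{t\le T}\omega_tp_t(i)-L .$$
This follows from Markov's inequality and $\mathbb E[e^{-\omega_t\mathbf 1\{j_t=i\}}\mid\mathcal F_{t-1}]\le e^{-\omega_tp_t(i)/2}$.

As in [3], we first compare GP-Hedge with the points that one member nominates along the shared history.

**Lemma 1.** *For every member $i$, $\ \mathbb ER_T\le\mathbb E\sum_{t\le T}\Delta(x_t^i)+C\sqrt T$.*

*Proof.* The rewards lie in $[-B,B]$. The Hedge bound [5, Theorem 2.2] therefore gives, on every sample path,
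$$\sum_t\sum_jp_t(j)r_t^j\ge\sum_tr_t^i-\frac{\log N}{\eta}-\frac{\eta TB^2}{2}.$$
The nominees and probabilities are $\mathcal F_{t-1}$-measurable. So $\mathbb Er_t^i=\mathbb Ef(x_t^i)$ and $\mathbb E\sum_jp_t(j)r_t^j=\mathbb Ef(x_t)$. Take expectations. ∎

The next lemma controls near ties, flat maxima and the boundary. Related bounds on near-optimal sets appear in [18]. Define
$$\Psi(\varepsilon)=\max_{x\in A}\{\varepsilon|x-x^\star|-\Delta(x)\}\ge0,$$
and let $\mathcal G$ be the event that

- (G1) $\Delta(x)\le T^{-0.45}$ implies $|x-x^\star|\le T^{-1/5}$;
- (G2) each coordinate of $x^\star$ is either an endpoint of its interval or at least $T^{-1/6}$ from both endpoints.

**Lemma 2.** *$\mathbb E\Psi(\varepsilon)\le C\varepsilon^2$ for $0<\varepsilon\le1$, and $P(\mathcal G^c)\le CT^{-1/20}$.*

*Proof.* The functions $h_0=e^{-|x|^2/2}$ and $h_j=x^{(j)}h_0$ have unit norm in $\mathcal H$. As $x^{(j)}=h_j/h_0$, we have $|x-x'|\le C_0\max_{0\le j\le d}|h_j(x)-h_j(x')|$ on $A$.

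Put $b=C_0\varepsilon$ and $F_j(b)=\max_A(f+bh_j)$. Evaluating one maximum at $x$ and the other at $x^\star$ gives
$$F_j(b)+F_j(-b)-2F_j(0)\ge b|h_j(x)-h_j(x^\star)|-\Delta(x).$$
The left sides are nonnegative, so their sum over $j$ is at least $\Psi(\varepsilon)$. By the Cameron–Martin formula [2], each has expectation
$$2\,\mathbb E\big[f(x^\star)\big(e^{-b^2/2}\cosh(bW_j)-1\big)\big],$$
where $W_j$ is standard normal. The factor in parentheses has second moment $\cosh(b^2)-1\le Cb^4$. Cauchy–Schwarz proves the first claim.

If (G1) fails, then $\Psi(2T^{-1/4})\ge T^{-0.45}$. By Markov's inequality this has probability at most $CT^{-1/20}$.

If (G2) fails, then $x^\star$ lies in the relative interior of a face of some dimension $n\ge1$, within $r=T^{-1/6}$ of that face's boundary. The $n$ tangential derivatives of $f$ vanish there. Such points are covered by $Cr^{1-n}$ balls of radius $r$ centred in the face. If $B\le L$, the tangential derivatives at one centre are all at most $CLr$ in absolute value. At a fixed point they are independent standard normals, so the probability is at most $CrL^d+P(B>L)$. ∎

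We now refine the log-determinant argument of [14]. Localizing it near the maximizer is an idea used in [7, 18]. The extra hypothesis (1) makes the argument self-bounding, which removes the remaining logarithms.

**Lemma 3.** *Let $S\subseteq\{1,\dots,T\}$ be nonempty and $u_t=\sigma_{t-1}(x_t)$. Suppose that*
$$\sigma_{a-1}(x_t)\le\Lambda(u_a+u_t)\qquad\text{for all }a\le t\text{ in }S.\tag{1}$$
*Then*
$$\sum_{t\in S}u_t\le \frac{C_\Lambda D}{\min_{t\in S}u_t},\qquad D=(L/\log L)^d.$$
*If the points $x_t$, $t\in S$, lie within $T^{-1/5}$ of a common point, this holds with $D=1$.*

*Proof.* By (F3), the evaluation functionals at these points lie within $CT^{-1/2}$ of a subspace of dimension $D'\asymp D$. This holds in the dual norm of $\mathcal H$, and hence in the dual norm of every $\|\cdot\|_{a-1}$.

Split $S$ into consecutive blocks. A block starting at $a$ ends just before the first later $t\in S$ with $u_t<u_a/2$. Fix a block, let $V$ be its sum of $u_t^2$, and let $G$ be the matrix $k_{a-1}(x_s,x_t)$ indexed by the block. By (1), $\operatorname{tr}G\le9\Lambda^2V$. By the approximation above, the eigenvalues of $G$ after the largest $D'$ sum to at most $C$.

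Ignoring the observations made between the rounds of the block can only increase variances. Therefore
$$cV\le\sum_{t\in\text{block}}\log\Big(1+\frac{u_t^2}{\lambda}\Big)\le\log\det\Big(I+\frac G\lambda\Big)\le D'\log\Big(1+\frac{9\Lambda^2V}{\lambda D'}\Big)+C.$$
This forces $V\le C_\Lambda D$. The block's sum of $u_t$ is at most $2V/u_a$. The starting values $u_a$ at least halve from one block to the next, so summing a geometric series completes the proof. ∎

**Lemma 4.** *There is a constant $\theta<1$ such that, with probability at least $1-CT^{-2/3}$,*
$$|\tilde f_t(x)|\le\theta\sqrt{\beta_t}\,\sigma_{t-1}(x)\qquad\text{for all }x\in A,\ T^{1/3}\le t\le T.\tag{2}$$

*Proof.* Choose $q$ with $d+6<q<\liminf\beta_t/\log t$, and take a grid of mesh $1/(\sqrt t\log t)$. Except with probability $Ct^{-3}$, we have $B\le\log t$ and $|\tilde f_t|\le\sqrt{q\log t}\,\sigma_{t-1}$ on the grid. Passing to an arbitrary $x$ adds at most $C/\sqrt t\le C\sigma_{t-1}(x)$, by (F2) and (F3). Finally, $\sqrt{q\log t}+C\le\theta\sqrt{\beta_t}$ for some $\theta<1$ and all large $t$. Sum the failure probabilities. ∎

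Now let $\kappa=\sqrt{\beta_T}\asymp\sqrt L$ and $u_t=\sigma_{t-1}(x_t^{\rm UCB})$, where $x_t^{\rm UCB}$ is the nominee of GP-UCB. Let $\tau$ be the largest $t\le T$ with $\kappa\sum_{s<t}u_s\le\sqrt T$. Then $\{t\le\tau\}\in\mathcal F_{t-1}$ and
$$\kappa\sum_{t\le\tau}u_t\le\sqrt T+\kappa.\tag{3}$$
The next lemma says what has been learned once this budget is spent.

**Lemma 5.** *There is an event $\mathcal E$ of probability at least $1-CT^{-2/3}$ on which $B\le L$, (2) holds, and*
$$\kappa\,\sigma_{t-1}(x)\le C(\Delta(x)+w)\qquad\text{for all }x\in A,\ \tau<t\le T,\tag{4}$$
*with $w=w_0:=L^{d+2}/\sqrt T$. On $\mathcal E\cap\mathcal G$, (4) holds with $w=\kappa^2/\sqrt T$.*

*Proof.* The variables $r_t^i-\mu_{t-1}(x_t^i)$ are martingale differences. Given $\mathcal F_{t-1}$ and $j_t$, their variance is at most $\sigma_{t-1}^2(x_t)/\lambda$. By (F1) and Doob's inequality, all their partial sums lie in $[-\sqrt T,\sqrt T]$, except with probability $CL^{d+1}/T$.

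Let $\mathcal E$ be the intersection of this event with $\{B\le L\}$, with (2), and with (F5) for GP-UCB and $\omega_t=u_t\mathbf 1\{t\le\tau\}$. Work on $\mathcal E$, and assume $\tau<T$, since otherwise (4) is vacuous.

The definition of GP-UCB gives $\mu_{s-1}(x_s^i)-\mu_{s-1}(x_s^{\rm UCB})\le\kappa u_s$ for every member $i$. For $t\le\tau$ we thus have $g^i_{t-1}-g^{\rm UCB}_{t-1}\le3\sqrt T$, and so
$$p_t(\mathrm{UCB})\ge e^{-3\eta_0}/N.$$
Also $\sum_{t\le\tau}u_t>\sqrt T/\kappa$. By (F5), the sum of $u_t$ over the rounds $t\le\tau$ in which GP-UCB is selected is at least $c\sqrt T/\kappa$.

Discard those rounds with $t<T^{1/3}$ or $u_t>T^{-0.46}$. By (F1), they contribute at most $T^{1/3}+CT^{0.46}L^{d+1}$. The remaining set $S$ satisfies
$$\sum_{t\in S}u_t\ge c\sqrt T/\kappa.\tag{5}$$

For $a\in S$ and $x\in A$, (2) gives
$$f(x)+(1-\theta)\sqrt{\beta_a}\,\sigma_{a-1}(x)\le\mu_{a-1}(x_a)+\sqrt{\beta_a}\,u_a\le f(x_a)+2\kappa u_a.$$
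Since $\beta_a\ge c\beta_T$, it follows that
$$\Delta(x_a)\le2\kappa u_a,\qquad\kappa\,\sigma_{a-1}(x)\le C(\Delta(x)+\kappa u_a).\tag{6}$$
Variances decrease with time, so (4) holds with $w=\kappa m$, where $m=\min_Su_t$. By (F1), $m\sum_Su_t\le CL^{d+1}$. With (5) this gives $\kappa m\le Cw_0$.

On $\mathcal G$, the first part of (6) and (G1) place all $x_t$, $t\in S$, within $T^{-1/5}$ of $x^\star$. The two parts of (6) together give (1) with a constant $\Lambda$. Lemma 3 with $D=1$ and (5) now give $m\le C\kappa/\sqrt T$. ∎

*Proof of Theorem 1.* Let $z_t$ be the SDO nominee. By Lemma 1 it suffices to bound $\mathbb E\sum_t\Delta(z_t)$. Define
$$Y_t=\begin{cases}f(x^\star)-\mu_{t-1}(z_t)&\text{if }t\le\tau\text{ or }\sigma_{t-1}(z_t)>w_0,\\ \Delta(z_t)&\text{otherwise.}\end{cases}$$
The case distinction is $\mathcal F_{t-1}$-measurable, so $\mathbb EY_t=\mathbb E\Delta(z_t)$. Also $|Y_t|\le2B$. We show that on $\mathcal E$, for $t\ge T^{1/3}$,
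$$Y_t\le\tfrac12\Delta(z_t)+\kappa u_t\mathbf 1\{t\le\tau\}+Q_t,\tag{7}$$
where $Q_t\ge0$ and $\mathbb EQ_t\le C/\sqrt T$. Abbreviate $\mu=\mu_{t-1}$, $\sigma=\sigma_{t-1}$ and $z=z_t$.

*Case 1: $t\le\tau$.* Since $\sqrt{\beta_t}>\kappa_0$, adding the optimality inequalities of the two nominees gives $\sigma(z)\le u_t$. Hence $\mu(z)\ge\mu(x_t^{\rm UCB})$. By (2), $f(x^\star)\le\mu(x_t^{\rm UCB})+\kappa u_t$. So $Y_t\le\kappa u_t$.

In the remaining cases $t>\tau$. Then (2), (4) at $x^\star$, and the optimality of $z$ give
$$f(x^\star)-\mu(z)\le\kappa\sigma(x^\star)+\kappa_0\sigma(z)\le Cw_0+\kappa_0\sigma(z).\tag{8}$$

*Case 2: $t>\tau$ and $\sigma(z)>w_0$.* As $\kappa\to\infty$, (4) implies $\kappa\sigma(z)\le C\Delta(z)$. By (8), $Y_t\le C\sigma(z)\le\frac12\Delta(z)$.

*Case 3: $t>\tau$ and $\sigma(z)\le w_0$.* Here (8) and (2) give the crude bound
$$Y_t=\Delta(z)\le C\kappa w_0.\tag{9}$$
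We sharpen it on $\mathcal G$, where $v=z-x^\star$ satisfies $|v|\le T^{-1/5}$ by (G1).

Let $J$ be the vector of first and second partial derivatives of $\tilde f_t$ at $z$. Given $\mathcal F_{t-1}$ it is centred Gaussian, with some covariance $\Sigma$. Put $Z=(J^\top\Sigma^+J)^{1/2}$ and $W=1+\kappa_0+Z$. Then $Z^2$ is conditionally chi-squared with at most $d(d+3)/2$ degrees of freedom. Moreover $a^\top J\le Z\sqrt{a^\top\Sigma a}$ simultaneously for all vectors $a$.

Let $\rho=\sup_{\|h\|_{t-1}\le1}(h(z)-h(x^\star))$, so that $\sigma(z)-\sigma(x^\star)\le\rho$. If $W\le\kappa$, the optimality of $z$ and a quadratic Taylor expansion at $z$ give
$$\begin{aligned}\Delta(z)&\le\tilde f_t(x^\star)-\tilde f_t(z)+\kappa_0\rho\\&\le Z(\rho+C|v|^3)+L|v|^3+\kappa_0\rho\ \le\ W\rho+T^{-1/2}.\end{aligned}\tag{10}$$

To bound $\rho$, we apply (4) farther along the ray from $x^\star$ through $z$. By (G2), $x^\star+sv\in A$ for $0\le s\le\kappa$. On this range,
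$$\Delta(x^\star+sv)=\alpha_1s+\alpha_2s^2+O(L\kappa^3T^{-3/5}),$$
where $\alpha_1\ge0$ because $x^\star$ is a maximizer. Consequently
$$\Delta(x^\star+sv)\le s^2\Delta(z)+T^{-1/2}\qquad(1\le s\le\kappa).$$

Let $2\le K\le\kappa$. By Lagrange interpolation, every quadratic polynomial $P$ satisfies
$$|P(1)-P(0)|\le \frac CK\max_{s\in\{0,K/2,K\}}|P(s)|.$$
Apply this to the quadratic Taylor polynomial of $s\mapsto h(x^\star+sv)$, where $\|h\|_{t-1}\le1$. Using (F3) and then (4) with $w=\kappa^2/\sqrt T$, we obtain
$$\rho\le\frac CK\max_{s\in\{0,K/2,K\}}\sigma(x^\star+sv)+T^{-1/2}\le C_1\Big(\frac{K\Delta(z)}\kappa+\frac\kappa{K\sqrt T}\Big)$$
for a constant $C_1\ge1$. If $W\le\kappa/(4C_1)$, we may take $K=\kappa/(2C_1W)$. Then (10) becomes
$$\Delta(z)\le\tfrac12\Delta(z)+CW^2/\sqrt T.$$

If $W>\kappa/(4C_1)$, or $\mathcal G$ fails, we use (9). This proves (7) with
$$Q_t=CW^2/\sqrt T+C\kappa w_0\,\mathbf 1\{\mathcal G^c\text{ or }W>\kappa/(4C_1)\}.$$
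By Lemma 2 and $\kappa^2\ge cL$, the indicator has expectation at most $CT^{-c}$. Since $\mathbb EW^2\le C$, we have $\mathbb EQ_t\le C/\sqrt T$.

The rounds $t<T^{1/3}$ and the event $\mathcal E^c$ contribute at most $CLT^{1/3}$ to $\mathbb E\sum_tY_t$, by (F4). Summing (7) and using (3) gives
$$\mathbb E\sum_t\Delta(z_t)=\mathbb E\sum_tY_t\le\tfrac12\,\mathbb E\sum_t\Delta(z_t)+C\sqrt T,$$
which proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We first show that a positive margin forces PI and EI to choose points of nearly maximal variance.

**Lemma 6.** *Suppose $B\le b$, where $b\ge1$. In all but $Cb^d$ of the rounds in which a margin member is selected, $\sigma_{t-1}(x_t)\ge c\,\bar\sigma_{t-1}/b$.*

*Proof.* If $\mu_{t-1}(x_t)>\mu^++\xi/2$, then $x_t$ is at least $\xi/(2b)$ from all earlier queries. By packing, this happens at most $Cb^d$ times.

In any other round $t\ge2$, let $x$ maximize $\sigma_{t-1}$. Then $\zeta(x_t)\ge\zeta(x)$. For PI this is immediate. For EI it holds because $\zeta\Phi(\zeta)+\phi(\zeta)$ is positive and increasing, while $\sigma_{t-1}(x_t)\le\sigma_{t-1}(x)$. Therefore
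$$\frac{\xi}{2\sigma_{t-1}(x_t)}\le-\zeta(x_t)\le-\zeta(x)\le\frac{2b+\xi}{\bar\sigma_{t-1}}.\qquad∎$$

*Proof of Theorem 2.* Let $t_0=\lfloor\sqrt T/L\rfloor$, and suppose $B\le L$. Up to time $t_0$ all gains lie in $[-\sqrt T,\sqrt T]$, so $p_t(i)\ge e^{-2\eta_0}/N$ for every $i$. By (F5), outside an event of probability $1/T$, the margin member is selected at least $c\sqrt T/L$ times by round $t_0$. Lemma 6 and (F1) then give
$$\bar\sigma_{t_0}^2\le CL^{d+4}/\sqrt T.$$

Let $t>t_0$ and $\|h\|_{t-1}\le1$, so that $|h|\le\bar\sigma_{t_0}$ on $A$. Markov's inequality for polynomials states that $\|\nabla P\|_\infty\le Cn^2\|P\|_\infty$ on $A$ when $P$ has degree $n$. Applying it to the Taylor polynomial in (F3), and using $\bar\sigma_{t_0}\ge cT^{-1/2}$, gives $\|\nabla h\|_\infty\le CL^2\bar\sigma_{t_0}$. By (F2), this bounds both the Lipschitz constant of $\sigma_{t-1}$ and the posterior standard deviations of the first derivatives of $f$.

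Take a grid of mesh $1/T$. Except with probability $O(1/T)$, each first partial derivative of each $\tilde f_t$, $t\le T$, is within $L$ posterior standard deviations of zero at every grid point. Passing off the grid adds at most $CL/T$. Thus, with probability $1-O(1/T)$, the function $\tilde f_t-\kappa_t\sigma_{t-1}$ is $\varepsilon$-Lipschitz for all $t_0<t\le T$, where
$$\varepsilon=CL^{d/2+5}T^{-1/4}.$$

The UCB nominee $z_t$ maximizes $f-(\tilde f_t-\kappa_t\sigma_{t-1})$. Hence $\Delta(z_t)\le\varepsilon|z_t-x^\star|$, and so
$$\Delta(z_t)\le2\varepsilon|z_t-x^\star|-\Delta(z_t)\le\Psi(2\varepsilon).$$
By Lemma 2, these rounds contribute at most $CT\varepsilon^2=C\sqrt TL^{d+10}$ in expectation. The first $t_0$ rounds and the exceptional events contribute $O(\sqrt T)$. Apply Lemma 1. ∎

## Appendix C. Proof of Theorem 3

Let $z_0$ be the centre of $A$. Since $k(\cdot,z_0)\in\mathcal H$, each of its $C^2$ neighbourhoods has positive prior probability [2]. With (F4), this gives constants $r_0,b,q>0$, independent of the algorithm, and an event $\mathcal Q$ of probability at least $q$ on which
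$$x^\star+[-2r_0,2r_0]^d\subset A,\qquad\Delta(x)\ge c|x-x^\star|^2\text{ on }A,\qquad B\le b.$$
Put $\delta_t=|x_t-x^\star|$ and $V=\sum_{t\le T}\delta_t^2$. On $\mathcal Q$ we have $R_T\ge cV$.

Call round $t$ *close* if $\delta_t^2\le4V/T$. At least $3T/4$ rounds are close. Define the test function $\psi_t(x)=(x-x_t)^{(1)}e^{-|x-x_t|^2/2}$. For a close round,
$$\|\psi_t\|_{t-1}^2\le1+\lambda^{-1}\sum_{s<t}|x_s-x_t|^2\le C(1+V).\tag{11}$$

*Proof of (a).* By (F2), given the past and $x_t$, the derivative $\partial_1f(x_t)$ is Gaussian with standard deviation at least $1/\|\psi_t\|_{t-1}$. So the event $|\partial_1f(x_t)|\le q/(4\|\psi_t\|_{t-1})$ has probability at most $q/4$. With probability at least $1-q/2$, it occurs in fewer than $T/2$ rounds. If $\mathcal Q$ also holds, some close round satisfies
$$\frac c{1+V}\le|\partial_1f(x_t)|^2\le C\delta_t^2\le\frac{CV}T.$$
Thus $R_T\ge c\sqrt T$ with probability at least $q/2$. ∎

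*Proof of (b).* Let $\kappa\to\infty$ denote the minimum in the statement, and put $u_t=\sigma_{t-1}(x_t)$. Work on $\mathcal Q$. We may assume $V\le\kappa\sqrt T$, since otherwise $R_T\ge c\kappa\sqrt T$ already. Let $S$ be the set of close rounds after $T/2$. Then $|S|\ge T/4$, and $\delta_t^2\le4\kappa/\sqrt T\le T^{-2/5}$ on $S$.

For $a\in S$ and $|v|\le r_0$, compare the acquisition value at $x_a$ with its values at $x_a\pm v$. Adding the two inequalities gives
$$\sigma_{a-1}(x_a+v)+\sigma_{a-1}(x_a-v)\le2u_a+b|v|^2/\kappa.\tag{12}$$
Taking $v=x_t-x_a$ with $t\in S$ yields $\sigma_{a-1}(x_t)\le2u_a+C/\sqrt T\le Cu_a$. Lemma 3 applies with $D=1$, so some $a\in S$ has $u_a\le C/\sqrt T$.

For this $a$, take $v$ of length $\sqrt\kappa\,T^{-1/4}$ along the first axis. By (F2), (11) and (12),
$$\frac{c|v|}{\sqrt{1+V}}\le\frac{\psi_a(x_a+v)}{\|\psi_a\|_{a-1}}\le\sigma_{a-1}(x_a+v)\le\frac C{\sqrt T}.$$
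Hence $V\ge c\kappa\sqrt T$ on $\mathcal Q$. ∎

*Proof of (c).* For $x\in A$, let $\pi(x)$ be a vertex obtained by moving each coordinate of $x$ away from that of $x_1$. Then
$$|\pi(x)-x_1|^2-|x-x_1|^2\ge\sum_j|(\pi(x)-x)^{(j)}|\,|(\pi(x)-x_1)^{(j)}|\ge c|\pi(x)-x|.$$
The last step holds because the second factor takes finitely many values, and vanishes only if the first does. Thus $k(x,x_1)-k(\pi(x),x_1)\ge c|\pi(x)-x|$.

We have $\mu_1=y_1k(\cdot,x_1)/(1+\lambda)$, and $f-\mu_1$ is independent of $y_1$. By Doob's inequality there is a constant $b'$ such that, given any $y_1$, $\sup_{t\ge1}\|\mu_t-\mu_1\|_{C^1}\le b'$ with probability at least $1/2$.

Suppose this holds and $y_1\in[-M-1,-M]$. If $\bar\kappa$ bounds the weights, each later acquisition function differs from $\mu_1$ by a $(b'+\bar\kappa)$-Lipschitz function. For a large enough constant $M$, it is therefore strictly larger at $\pi(x)$ than at $x$ whenever $x\ne\pi(x)$. All later queries are then vertices.

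It follows that, for each $t\ge2$, the event that $x_2,\dots,x_t$ are vertices and $\|\mu_{t-1}\|_\infty\le M+1+b'$ has probability at least $c$. This event is determined by $\mathcal F_{t-1}$ and $x_t$.

Fix $z\in A$ that is neither a vertex nor $x_1$. On the event, $f(z)-f(x_t)$ is conditionally Gaussian with bounded mean. Its variance is at least that of $f(z)$ given the exact values at $x_1$ and all vertices. This is a positive constant because $k$ is strictly positive definite. Hence $\mathbb E\Delta(x_t)\ge\mathbb E(f(z)-f(x_t))_+\ge c$. ∎

*Proof of (d).* Margin members are selected in at least $cT$ rounds, with probability tending to one. Work on the intersection of this event with $\mathcal Q$. Lemma 6 provides a set $S$ of at least $cT$ rounds with $\sigma_{a-1}(x_a)\ge c\bar\sigma_{a-1}$. This implies (1), so Lemma 3 gives
$$\bar\sigma_T^2\le CD/T,\qquad D=(L/\log L)^d.\tag{13}$$
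We show that such uniform accuracy requires linearly many queries far from $x^\star$.

Let $n=\lfloor L/(4\log L)\rfloor$, and let $\mathcal V\subset\mathcal H$ be the space of functions
$$h(x)=e^{-|x-x^\star|^2/2}\sum_{n\le|\alpha|\le2n}c_\alpha(x-x^\star)^\alpha .$$
Its dimension is at least $cD$. Expanding the polynomial in products of Chebyshev polynomials on $x^\star+[-r_0,r_0]^d$ gives $\sum|c_\alpha|\le C_2^n\|h\|_\infty$ for a constant $C_2\ge1$. With $r=1/(2C_2)$, it follows that
$$\|h\|_{\mathcal H}^2\le C_2^{2n}(2n)!\,\|h\|_\infty^2\le T^{2/3}\|h\|_\infty^2,\qquad|h(x)|\le2^{-n}\|h\|_\infty\ \text{ if }|x-x^\star|\le r.$$
By (F2) and (13), $\|h\|_\infty^2\le C(D/T)\|h\|_T^2$. Therefore
$$\|h\|_{\mathcal H}^2+\lambda^{-1}\sum_{t:\,\delta_t\le r}h(x_t)^2\le CD\,(T^{-1/3}+4^{-n})\,\|h\|_T^2\le\tfrac12\|h\|_T^2.$$
So the rounds with $\delta_t>r$ supply at least half of $\|h\|_T^2$, for every $h\in\mathcal V$.

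Sum this over a basis $(h_i)$ of $\mathcal V$ that is orthonormal for $\|\cdot\|_T$. Bessel's inequality gives $\sum_ih_i(x)^2\le\sigma_T^2(x)$, and hence
$$\tfrac12\dim\mathcal V\le\lambda^{-1}\sum_{t:\,\delta_t>r}\sigma_T^2(x_t)\le\frac{CD}T\,\#\{t:\delta_t>r\}.$$
At least $cT$ queries are thus farther than $r$ from $x^\star$, and $R_T\ge cT$ on an event of probability at least $q/2$. ∎
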